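# The Regret of a Typical Black-box Objective under Sub-exponential Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Cheng and Song extended hierarchical bandits to objectives whose resolution decays more slowly than exponentially with the depth. We ask how hard a *typical* objective of this kind is. Our model is a Gaussian Haar series whose level-$h$ coefficients have size $\exp(-bh^\beta)$, with $0<\beta<1$. In the worst case over coefficients of that size, the regret after $n$ evaluations is $n^{1-o(1)}$. We determine the exponent $r$ of the optimal Bayes regret for all $b$ and $\beta$. It equals $1$ for $\beta<1/2$ and $1/2$ for $\beta>1/2$. At $\beta=1/2$ it solves
$$b^2(2r-1)=(\log 2)\big[(1+r)\log(1/r)-2(1-r)\big].$$
For the regret on almost every objective, the threshold is $\beta=1/4$ instead. Between the two thresholds, every algorithm has nearly linear Bayes regret, although one algorithm has regret at most $n^{1/2+o(1)}$ almost surely.

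## 1 Introduction

Hierarchical bandit algorithms maximize a noisy function by refining a partition of its domain. Their classical analyses assume that the function varies by at most $\nu\rho^h$ on the optimal cell of level $h$. Li et al. (2021) replaced this bound by a general function $\phi(h)$, and asked which $\phi$ allow nontrivial regret bounds. Their bounds require in addition that few cells are near-optimal.

That requirement can fail badly when $\phi$ decays slowly, because many levels of the partition then contribute comparable amounts. Its failure does not show that the objective is hard. This leads to our question: **how slowly can the resolution decay before a typical objective becomes hard to optimize?**

We draw the objective at random, with an independent Gaussian fluctuation of size $\exp(-bh^\beta)$ at each split. The table gives the exponent of $n$ in the best possible cumulative regret. Its first row is elementary.

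| | $\beta<\frac14$ | $\frac14<\beta<\frac12$ | $\beta=\frac12$ | $\frac12<\beta<1$ |
|---|---|---|---|---|
| Worst case | $1$ | $1$ | $1$ | $1$ |
| Bayes | $1$ | $1$ | $r(b)\in(\frac12,1)$ | $\frac12$ |
| Almost sure | $1$ | $\le\frac12$ | $\le\frac12$ | $\le\frac12$ |

The contributions are the following.

- We isolate two quantities that govern the search: the *crowd* of cells behind the leading one, and the *surprise* that a cell may hide. We give a general regret bound for an elimination algorithm in terms of the crowd and the first level at which the search fails (Theorem 3.1).
- We balance the two quantities and prove a matching lower bound for all algorithms. This gives the exact Bayes regret exponent, including the critical case (Theorem 4.1, the main result).
- We show that the almost sure regret has a different threshold (Theorem 4.2). For $1/4<\beta<1/2$, the Bayes regret is therefore carried by rare objectives.

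**Related Works.** HOO (Bubeck et al., 2011), HCT (Azar et al., 2014), POO (Grill et al., 2015), StroquOOL (Bartlett et al., 2019) and VHCT (Li et al., 2021) are analyzed through a near-optimality dimension. Section 2 explains why this gives nothing here when $\beta<1/2$, and why information-gain bounds (Srinivas et al., 2010) give only $n^{1-o(1)}$. Near-optimal rates are known for the noisy optimization of Brownian motion (Wang et al., 2022; see Grill et al., 2018, for exact evaluations). That objective has exponentially decaying resolution. Our algorithm proceeds level by level, like StroquOOL, and estimates cell means from random points, as in Slivkins (2011).

The closest work concerns noiseless search in branching random walks. Pemantle (2009) proved query lower bounds in the homogeneous case, and Appendix D.3 adapts his argument. Addario-Berry and Maillard (2020) found the hardness threshold of the continuous random energy model. Legrand and Maillard (2024) analyzed beam search in that model and found a transition when the logarithm of the width reaches the cube root of the depth. This cube-root scale underlies Theorem 4.2. Those results concern the typical value found at a finite depth, whereas Theorem 4.1 depends on rare events and on the regret paid to rule them out under noise. The monotone exponential tilts that we use are familiar from Bovier and Kurkova (2004) and Mallein (2015). We import one theorem, due to Gantert, Hu and Shi (2011).

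## 2 Preliminaries

**Problem Formulation.** In round $t\le n$ the algorithm chooses $x_t\in\mathcal X$ and observes $f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $N(0,1)$ variables, independent of $f$. The algorithm may be randomized, and it knows $n$ and the law of $f$.

**Hierarchical Partitioning.** We identify $\mathcal X$ with the set $\{0,1\}^{\mathbb N}$ of branches of a binary partition, with its uniform measure. A cell $v$ is a finite word, and its level is $|v|$. We write $x^j$ and $v^j$ for the level-$j$ cell containing $x$ or $v$. We write $v\succeq u$ if $v$ is $u$ or a descendant of $u$.

**The Typical Objective.** Give each cell $u$ an independent $N(0,1)$ variable $g_u$, and put $\xi_{u0}=g_u$ and $\xi_{u1}=-g_u$. For $b>0$ and $0<\beta<1$, let
$$f(x)=\sum_{h\ge1}a_h\,\xi_{x^h},\qquad a_h=\exp(-bh^\beta).$$
By Lemma B.1 the series almost surely converges uniformly. Moreover, $f$ varies by at most $\phi(h)=C_fha_h$ on each cell of level $h\ge1$, for a finite random $C_f$. So $f$ satisfies the general local smoothness condition of Li et al.

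The amplitudes fall by a factor $e$ over about
$$\ell_h=h^{1-\beta}/(b\beta)$$
levels. More precisely, as $h\to\infty$,
$$A_h:=\sum_{j>h}a_j\sim\ell_ha_h,\qquad a_j\sim a_he^{-(j-h)/\ell_h}\quad\text{uniformly for }|j-h|=O(\ell_h).\tag{1}$$
By concavity of $h^\beta$, we also have $a_j\ge a_he^{-(j-h)/\ell_h}$ for all $j$.

**Regret Analysis Framework.** Let $f^*=\max f$ and $R_n=\sum_{t\le n}(f^*-f(x_t))$. The optimal Bayes regret is $\mathcal R_n=\inf\mathbb E R_n$, with the infimum taken over all algorithms. Almost sure statements refer to one draw of $f$ and one run for each $n$.

**What Standard Arguments Give.** For the worst case over $|g_u|\le1$, set $g=1$ throughout the subtree of one random cell of level $h=\lceil\log_2n\rceil+1$, and $g=0$ elsewhere. That cell is missed with probability at least $1/2$. The regret is therefore at least $nA_h/2=n^{1-o(1)}$.

For the near-optimality dimension, take $k=\lfloor\ell_h/2\rfloor$ with $h$ large, so that $\phi(h-k)\le2\phi(h)$. At least $2^k$ cells of level $h$ are then $2\phi(h)$-optimal. When $\beta<1/2$, this outgrows every power of $1/\phi(h)$.

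Finally, $n$ points in distinct cells of level $\lceil\log_2n\rceil$ have independent residuals of variance $n^{-o(1)}$. So the maximal information gain is at least $n^{1-o(1)}$.

**Additional Notations.** Put $\theta=\sqrt{2\log2}$ and $\eta_v=\xi_v-\theta$. The mean of $f$ on a cell $v$ is $S_v=\sum_{j\le|v|}a_j\xi_{v^j}$. Since $\theta$ is the speed of the underlying branching random walk, a natural forecast of $\max_vf$ is
$$U_v=S_v+\theta A_{|v|},\qquad\text{and we set}\qquad M_h=\max_{|v|=h}U_v.$$
Along a branch $x$, the forecast has increments $a_j\eta_{x^j}$ and tends to $f(x)$. The *leader* of level $h$ is the cell attaining $M_h$. Constants $c$ and $C$ may depend on $b$ and $\beta$, and may change from line to line.

## 3 Balancing Crowd and Surprise

**Definition 1 (Crowd).** For $D\ge0$, let $\mathcal C_h(D)$ be the number of level-$h$ cells with $U_v\ge M_h-D$.

**Definition 2 (Surprise).** For a cell $u$, let $G_u=\sup_{v\succeq u}(U_v-U_u)$.

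Keeping every cell within a margin $D$ of the leader has a cost proportional to the crowd. Discarding the others risks missing a surprise larger than $D$. Algorithm 1 takes the margins as inputs.

> **Algorithm 1: Margin Search**
>
> **Input:** depth $N$ and margins $D_1,\dots,D_N$. The algorithm stops whenever the budget is exhausted.
>
> 1. Let $\mathcal K_0$ consist of the root.
> 2. For $h=1,\dots,N$:
>    - The *candidates* are the children of the cells in $\mathcal K_{h-1}$.
>    - Evaluate $\lceil N(\log n)^4/a_h^2\rceil$ independent uniform points in each candidate $v$, and let $\widehat S_v$ be the average reward.
>    - Let $\mathcal K_h$ consist of the candidates with $\widehat S_v\ge\max\widehat S-D_h-2a_h$.
> 3. Spend the remaining budget on uniform points in the cell of $\mathcal K_N$ with the largest $\widehat S_v$.

Set $D_0=0$. Call a cell *close* if $U_v\ge M_{|v|}-D_{|v|}$, and *reachable* if it and all its ancestors are close. If level $h$ has a reachable cell, let $\delta_h\in[0,D_h]$ be the difference between $M_h$ and the largest forecast of such a cell. These notions depend only on $f$ and the margins.

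**Theorem 3.1 (General Regret Bound).** *Suppose $N\le(\log n)^C$ and $0\le D_h\le a_h(\log n)^C$. With probability $1-O(n^{-3})$, for every $1\le J\le N$ such that level $J-1$ has a reachable cell, Algorithm 1 satisfies*
$$R_n\le(\log n)^{O(1)}\Big(\sum_{h=0}^{J-1}\frac{\mathcal C_h(D_h+\delta_h+4a_h)}{a_h}+na_J\Big).$$

The proof is in Appendix A. Up to logarithms, keeping a cell of level $h$ costs $1/a_h$, and a failure at that level costs $na_h$.

## 4 Implementation of the Balance

### 4.1 The Choice of Margins

Define
$$\Lambda_h(\tau)=\theta\ell_ha_h\big(\cosh(\tau/2)-1\big),\qquad\psi(\tau)=\tfrac{\log2}{2}\,(e^\tau-1-\tau).$$
The following informal calculation is made rigorous in Appendix C. At margin $\Lambda_h(\tau)$, the crowd has size about $e^{\ell_h\psi(-\tau)}$. A cell makes up that margin with probability about $e^{-\ell_h\psi(\tau)}$. The cell is worth keeping as long as $na_he^{-\ell_h\psi(\tau)}$ exceeds $1/a_h$. So the margin should satisfy
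$$\ell_h\psi(\tau)=\log(na_h^2),\tag{2}$$
and level $h$ then costs about $e^{\ell_h\psi(-\tau)}/a_h$.

The scales $\ell_h$ and $\log(1/a_h)$ are comparable exactly when $\beta=1/2$. In that case $\log(1/a_h)=b^2\ell_h/2$, and the most expensive level has exponent
$$r(b)=\max_{\tau\ge0}\frac{b^2/2+\psi(-\tau)}{b^2+\psi(\tau)}.\tag{3}$$

### 4.2 Regret Bounds

**Theorem 4.1 (Bayes Regret).** *For all $b>0$ and $0<\beta<1$,*
$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=\begin{cases}1,&\beta<1/2,\\ r(b),&\beta=1/2,\\ 1/2,&\beta>1/2.\end{cases}$$
*The number $r(b)$ is the unique root in $(1/2,1)$ of*
$$b^2(2r-1)=(\log2)\big[(1+r)\log(1/r)-2(1-r)\big].\tag{4}$$

As $b$ grows from $0$ to $\infty$, the exponent $r(b)$ decreases from $1$ to $1/2$. For example, $r(0.1)\approx0.71$ and $r(1)\approx0.51$.

Much smaller margins suffice if rare objectives may be ignored.

**Theorem 4.2 (Almost Sure Regret).**

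1. *If $\beta>1/4$, Algorithm 1 can be tuned so that $R_n\le n^{1/2+o(1)}$ almost surely.*
2. *If $\beta<1/4$, put $\gamma=3\beta/(1-\beta)<1$. Almost surely, any given algorithm has $R_n\ge n\exp(-C(\log n)^\gamma)$ for all large $n$. Algorithm 1 can be tuned so that $R_n\le n\exp(-(\log n)^{\gamma-o(1)})$ almost surely.*

The two theorems are proved in Appendices C and D. The lower bound in Theorem 4.2 holds even without noise. Its proof also applies to $a_h=h^{-p-1}$, $p>0$, where it gives $R_n\ge cn/(\log n)^{3p+2}$. So a typical objective with $\phi(h)\asymp1/h$, the running example of smoothness in Li et al., forces regret at least $cn/(\log n)^5$.

## 5 Conclusions

Within the family $\exp(-bh^\beta)$, polynomially sublinear regret is possible on average exactly when $\beta\ge1/2$. On almost every objective it is possible for $\beta>1/4$ and impossible for $\beta<1/4$.

The results have limits. The almost sure exponent at $\beta=1/4$ is left open, and Theorem 4.1 does not identify factors of size $n^{o(1)}$. The algorithm knows $n$, $b$ and $\beta$. The coefficients and the noise are Gaussian, whereas Li et al. assume bounded rewards.

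## A Proof of the General Regret Bound in Theorem 3.1

Let $W_u=\sup_{v\succeq u}|S_v-S_u|$ and $W_h=\max_{|u|=h}W_u$. By Lemma B.1(c) and a union bound, with probability $1-O(n^{-3})$,
$$W_h\le\theta A_h+a_{h+1}(h+3\log n)\quad\text{for all }h\ge0.$$
In particular $\|f\|_\infty=O(\log n)$.

Draw in advance the samples of all cells of level at most $N$. Given $f$, each reward is sub-Gaussian with variance proxy $1+\|f\|_\infty^2$. So $|\widehat S_v-S_v|>a_{|v|}$ has probability at most $2\exp(-cN\log^2n)$. There are fewer than $2^{N+1}$ cells, so we may assume that $|\widehat S_v-S_v|\le a_{|v|}$ for all of them.

Let $\sigma_h$ be the largest mean of a level-$h$ candidate, with $\sigma_0=0$. Every candidate with mean at least $\sigma_h-D_h$ is kept, and every kept cell has mean at least $\sigma_h-D_h-4a_h$. Each cell has a child whose mean is at least its own, so $\sigma_h$ is nondecreasing.

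By induction, every reachable cell is kept. Hence, for $h<J$,
$$\sigma_h\ge\max_{|v|=h}S_v-\delta_h\ge f^*-W_h-D_h,\qquad|\mathcal K_h|\le\mathcal C_h(D_h+\delta_h+4a_h).$$
For any $h\le N$, a point in a cell of $\mathcal K_h$ therefore has gap at most
$$f^*-\sigma_h+D_h+4a_h+W_h\le(\log n)^{O(1)}a_{\min(h,J-1)}.$$
Stage $h+1$ evaluates at most $|\mathcal K_h|(\log n)^{O(1)}/a_h^2$ such points. Stages $1,\dots,J$ give the sum in the theorem. There are at most $n$ later evaluations, and they give the last term. $\square$

## B Notations and Useful Lemmas

### B.1 Preliminary Notations

The *subtree* of $u$ is the family $(g_v)_{v\succeq u}$. It is independent of $U_u$ and of the values of $f$ outside $u$. For $|u|=h$ and $v\succeq u$ with $|v|=k$, put
$$Y(u,v)=\sum_{j=h+1}^k\eta_{v^j},\qquad Z_u=\frac{\max_uf-U_u}{a_{h+1}}\le\frac{G_u}{a_{h+1}}.$$
Summation by parts gives
$$U_v-U_u=\sum_{j=h+1}^{k-1}(a_j-a_{j+1})Y(u,v^j)+a_kY(u,v).\tag{5}$$
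The weights in (5) are positive and sum to $a_{h+1}$.

We use two pairs of Riemann sums. They follow from (1) and hold uniformly for bounded $\tau\ge0$. If $m_j=\nu a_j$ with $\nu=\theta e^{\tau/2}/a_h$, then summing over the $j>h$ with $m_j\ge\theta$ gives
$$\sum a_j(m_j-\theta)=\Lambda_h(\tau)+o(\ell_ha_h),\qquad\tfrac12\sum(m_j^2-\theta^2)=\ell_h\psi(\tau)+o(\ell_h).\tag{6}$$
If $m_j=\mu a_j$ with $\mu=\theta e^{-\tau/2}/a_h$, then summing over the $j\le h$ with $m_j<\theta$ gives
$$\sum a_j(\theta-m_j)=\Lambda_h(\tau)+o(\ell_ha_h),\qquad\tfrac12\sum(\theta^2-m_j^2)=\ell_h\psi(-\tau)+o(\ell_h).\tag{7}$$

### B.2 Useful Lemmas

**Lemma B.1 (Surprise).** *Let $|u|=h$, $z\ge0$, $\nu>0$ and $D\in\mathbb R$.*

*(a) $\mathbb P(\sup_vY(u,v)>z)\le e^{-z}$.*

*(b) $\mathbb P(G_u>D)\le\exp\big(-\nu D+\frac12\sum_{j>h}(\nu a_j-\theta)_+^2\big)$. In particular, $\mathbb P(G_u>a_{h+1}z)\le e^{-\theta z}\le e^{-z}$.*

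*(c) $\mathbb P(W_u>\theta A_h+a_{h+1}z)\le2e^{-z}$.*

**Proof.** We have $2\,\mathbb Ee^{m\eta}=e^{(m-\theta)^2/2}$. So for any deterministic sequence $(m_j)$,
$$\sum_{v\succeq u,\ |v|=k}\exp\Big(\sum_{j=h+1}^k\big[m_j\eta_{v^j}-\tfrac12(m_j-\theta)^2\big]\Big)\tag{8}$$
is a nonnegative martingale in $k$ with mean one. The maximal inequality with $m_j=\theta>1$ gives (a).

Part (b) is trivial for $D\le0$. For $D>0$, take $m_j=\nu_ja_j$ with $\nu_j=\max(\nu,\theta/a_j)$, which is nondecreasing in $j$. Suppose that $\Gamma_j=U_{v^j}-U_u$ first exceeds $D$ at $j=k$. Then
$$\sum_{j=h+1}^km_j\eta_{v^j}=\nu_k\Gamma_k-\sum_{j=h+1}^{k-1}(\nu_{j+1}-\nu_j)\Gamma_j\ge\nu_{h+1}\Gamma_k\ge\nu D.$$
The maximal inequality gives (b). The special case is $\nu=\theta/a_{h+1}$.

Part (c) follows from $S_v-S_u\le G_u+\theta A_h$ and the symmetry $\xi\mapsto-\xi$. $\square$

By (c) and Borel–Cantelli, $W_h=O(ha_h)$ almost surely. This proves the convergence and smoothness claims of Section 2. Part (c) also gives $\mathbb E\|f\|_\infty^2<\infty$.

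Call $u$ *strong* if some $x\in u$ has $U_{x^j}\ge U_u$ for all $j\ge|u|$.

**Lemma B.2 (Strong Cells).** *Let $|u|=h\ge1$.*

*(a) $\mathbb P(u\text{ is strong})\ge\exp(-C\ell_h^{1/3})$.*

*(b) For large $h$, $\mathbb P(Z_u<-C\ell_h^{1/3})\le2\exp(-\ell_h^{1/3})$.*

**Proof.** Let $\varrho(\varepsilon)$ be the probability that a given cell $v$ contains a branch $x$ with $Y(v,x^j)\ge-\varepsilon(j-|v|)$ for all $j\ge|v|$. Theorem 1.2 of Gantert, Hu and Shi (2011) allows dependent siblings. For our walk, whose logarithmic generating function is $\log2+t^2/2$, it states that
$$\log\varrho(\varepsilon)\sim-\pi\sqrt{\theta/(2\varepsilon)}\qquad(\varepsilon\to0).$$
By monotonicity, $\varrho(w^{-2})\ge e^{-Cw}$ for all $w\ge1$.

Take $w=\lceil\ell_h^{1/3}\rceil$, and fix a cell $v$ that lies $w$ levels below $u$. By (5), along such a branch from $v$ the forecast never drops by more than $A_h/w^2\le Cwa_h$. Independently, with probability $e^{-O(w)}$, each step from $u$ to $v$ has $\eta\ge C'$. These steps gain at least $cC'wa_h$. A large constant $C'$ gives (a).

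For (b), let $m=\lceil C''w\rceil$ with $C''$ large. By (a), one of the $2^m$ cells lying $m$ levels below $u$ is strong, except with probability $e^{-w}$. By Lemma B.1(a) applied to $-\xi$, all cells $v$ in these $m$ levels have $Y(u,v)\ge-w-2\theta m$, except with probability $e^{-w}$. Now apply (5). $\square$

**Lemma B.3 (Crowd).** *For $h\ge1$, $\mu>0$ and $D\ge0$,*
$$\mathbb E\,\mathcal C_h(D)\le\exp\Big(C\ell_h^{1/3}+\mu D+\tfrac12\sum_{j=1}^h(\theta-\mu a_j)_+^2\Big).$$

**Proof.** Let $K=\lceil h\exp(C\ell_h^{1/3})\rceil$, with $C$ from Lemma B.2(a). Call the $K$ cells of a level with the largest means its *top* cells, taking all cells if the level has fewer. Except with probability $he^{-h}$, every level up to $h$ with more than $K$ cells has a strong top cell. The exceptional event contributes at most $2^hhe^{-h}=O(1)$ to the expectation. Off that event, every cell of level at most $h$ with $U>M_h$ is a top cell, because strong cells of those levels have $U\le M_h$.

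Let $v$ be counted by $\mathcal C_h(D)$. Put $\Delta_j=M_h-U_{v^j}$, so that $0\le\Delta_h\le D$. Let $s$ be the least level with $\Delta_j\ge0$ for all $s\le j\le h$. Then $v^s$ is the root or a child of a top cell. There are at most $3hK$ such starting cells, and each is chosen independently of its own subtree.

The numbers $\mu_j=\min(\mu,\theta/a_j)$ are nondecreasing, so
$$\sum_{j=s+1}^h\mu_ja_j\eta_{v^j}=\sum_{j=s+1}^h\mu_j(\Delta_{j-1}-\Delta_j)\ge-\mu_h\Delta_h\ge-\mu D.$$
By (8), the expected number of level-$h$ descendants of one starting cell that satisfy this inequality is at most $\exp(\mu D+\frac12\sum_{j\le h}(\theta-\mu a_j)_+^2)$. Finally, $\log(3hK)=O(\ell_h^{1/3})$. $\square$

## C Proof of Theorem 4.1

We first check that (3) and (4) agree. The ratio in (3) equals $1/2$ at $\tau=0$, exceeds $1/2$ for small $\tau>0$, and tends to $0$. At an interior maximum it equals the ratio of derivatives, which is $(1-e^{-\tau})/(e^\tau-1)=e^{-\tau}$. Substituting $\tau=\log(1/r)$ gives (4). The left side of (4) increases in $r$ and the right side decreases, so the root is unique.

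Below, $r$ denotes the claimed limit.

### C.1 The Upper Bound

For $\beta<1/2$, use $R_n\le2n\|f\|_\infty$. Now let $\beta\ge1/2$. Let $N$ be the last level with $a_N\ge n^{-1/2}$, so that $\ell_N=O(\log n)$.

**Margins.** Fix $\varepsilon\in(0,1)$. Call a level *shallow* if $\ell_h\le\varepsilon^2\log n$, and set $D_h=a_h\log n$ there. If $\beta>1/2$, every level up to $N$ is shallow for large $n$. At the other levels set $D_h=\Lambda_h(\tau_h)$, where $\tau_h\ge0$ solves (2). These $\tau_h$ are bounded in terms of $\varepsilon$.

We claim that, for any $e_n=o(\log n)$ and uniformly over $|u|=h\in[1,N]$,
$$\mathbb P(G_u>D_h-e_na_h)\le\frac{n^{o(1)}}{na_h^2},\qquad\frac{\mathbb E\,\mathcal C_h(D_h+4a_h)}{a_h}\le n^{r+2\varepsilon+o(1)}.\tag{9}$$

At a shallow level, the first bound is the special case of Lemma B.1(b). For the second, use Lemma B.3 with $\mu=\varepsilon/a_h$. At most $1+\ell_h\log(\theta/\varepsilon)\le1+\varepsilon\log n$ terms of its sum are nonzero, and each contributes at most $\log2$ to the exponent. Also $1/a_h\le n^{1/2}\le n^r$.

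At any other level, apply Lemmas B.1(b) and B.3 with the $\nu$ and $\mu$ of (6) and (7). Using $m(m-\theta)-\frac12(m-\theta)^2=\frac12(m^2-\theta^2)$, their exponents become $-\ell_h\psi(\tau_h)+o(\log n)$ and $\ell_h\psi(-\tau_h)+o(\log n)$. The first bound in (9) now follows from (2). The second follows from (3), since
$$\log(1/a_h)=\ell_hb^2/2,\qquad\log n=\ell_h\big(b^2+\psi(\tau_h)\big).$$

**The leading forecast hardly drops.** Let $m=\lceil C(\log n)^{1/3}\rceil$ with $C$ large. Consider the $m$ levels below the leader of a level $j\le N$. Except with probability $2n^{-4}$, all their coefficients have $|\xi|\le3\sqrt{\log n}$, and the last level contains a strong cell by Lemma B.2(a). Hence, with probability $1-O(n^{-3})$,
$$M_h\ge M_j-e_na_j\quad\text{for all }1\le j\le h\le N,\tag{10}$$
where $e_n=m(\theta+3\sqrt{\log n})=o(\log n)$.

**The first failure.** Let $E_j$ be the event that some child $v$ of a close cell of level $j-1$ has $G_v>D_j-e_na_j$. The subtrees of level $j$ are independent of the close cells of level $j-1$. So (9) gives
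$$na_j\,\mathbb P(E_j)\le2n^{o(1)}\,\mathbb E\,\mathcal C_{j-1}(D_{j-1})/a_j\le n^{r+2\varepsilon+o(1)}.$$
Let $J$ be the first $j\le N$ for which $E_j$ occurs, or $N$ if there is none. Then $\mathbb E[na_J]\le n^{r+2\varepsilon+o(1)}$.

Under (10), the leader of each level $h<J$ is reachable. Otherwise, let $v$ be its first ancestor that is not close, at level $j\le h$. Then
$$G_v\ge M_h-U_v>D_j-e_na_j,$$
so $E_j$ occurs, a contradiction. Thus $\delta_h=0$ for $h<J$.

Theorem 3.1 and (9) now give $\mathbb ER_n\le n^{r+2\varepsilon+o(1)}$. The excluded events have probability $O(n^{-3})$, and contribute $o(1)$ by Cauchy–Schwarz. Let $\varepsilon\to0$. $\square$

### C.2 The Lower Bound

Fix $0<\tau<\tau'$ and write $\ell=\ell_h$. We show that, as $h\to\infty$ and uniformly in $n$,
$$\mathcal R_n\ge e^{\ell\psi(-\tau)-o(\ell)}\min\big\{1/a_h,\ na_he^{-\ell\psi(\tau')}\big\}.\tag{11}$$

Put $\Delta=\ell^{2/3}$ and $D=\frac12(\Lambda_h(\tau)+\Lambda_h(\tau'))$. Let $F_v$ be the maximum of $f$ outside the cell $v$. A level-$h$ cell is a *contender* if
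$$2a_h\le F_v-U_v\le D.$$
This event is independent of the subtree of $v$.

**Step 1: there are many contenders.** Take $m_j=\mu a_j$ as in (7), with summation range $s<j\le h$. Group the cells of level $s$ by their distance from $M_s$. Lemma B.3 with parameter $\theta/a_s$, together with Lemma B.1(b), gives
$$\mathbb P(f^*>M_s+a_s\Delta)\le\sum_{k=0}^se^{C\ell^{1/3}+\theta(k+1)}e^{-\theta(k+\Delta)}+2^se^{-s}=o(1).$$
Let $u$ be the leader of level $s$. The event $F_u\le M_s+a_s\Delta$ thus has probability $1-o(1)$, and it is independent of the subtree of $u$. We condition on this event and on $u$.

Fix a level-$h$ descendant $v$ of $u$. Let $\mathbb Q$ be the law under which $\xi_{v^j}$ has mean $m_j$ for $s<j\le h$, with all other independent coefficients unchanged. By Kolmogorov's inequality, with $\mathbb Q$-probability $1-o(1)$,
$$\max_k\Big|\sum_{j\le k}m_j(\xi_{v^j}-m_j)\Big|\le\Delta,\tag{12}$$
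where $j$ and $k$ run over the summation range. By Gaussian tails and Lemmas B.1 and B.2, we may also require that all $|\xi_{v^j}|\le\Delta$, and that the siblings of these $O(\ell)$ cells all have $|Z|\le\Delta$.

On this event,
$$U_{v^k}=M_s-\sum_{j=s+1}^ka_j(\theta-m_j)+O(a_h\Delta).$$
The maximum of $f$ on the sibling of $v^k$ is $U_{v^{k-1}}+O(a_h\Delta)$. So $F_v=M_s+O(a_h\Delta)$, with the first sibling supplying the lower bound. By (7), $F_v-U_v\sim\Lambda_h(\tau)$, and $v$ is a contender.

Under (12) we have $d\mathbb P/d\mathbb Q\ge\exp(-\Delta-\frac12\sum m_j^2)$. Summing over the $2^{h-s}=e^{(h-s)\theta^2/2}$ choices of $v$ and using (7),
$$\mathbb E\,\#\{\text{contenders}\}\ge e^{\ell\psi(-\tau)-o(\ell)}.\tag{13}$$

**Step 2: a contender can win.** Fix a level-$h$ cell $v$. Take $m_j=\nu a_j$ as in (6) with $\tau'$ in place of $\tau$, with summation range $h<j\le t$. Let $X$ count the level-$t$ descendants of $v$ whose paths satisfy (12) for these $m_j$. The same change of measure gives $\mathbb EX\ge e^{-\ell\psi(\tau')-o(\ell)}$.

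Given one counted path, there are $2^{t-k}$ paths that first differ from it at level $k$. To be counted, such a path needs $\sum_{j=k+1}^tm_j(\xi_j-m_j)\ge-2\Delta$. This is independent of the first path. By Chernoff's bound and $m_j\ge\theta$, it has probability at most
$$\exp\Big(2\Delta-\tfrac12\sum_{j=k+1}^tm_j^2\Big)\le e^{2\Delta}2^{-(t-k)}.$$
So $\mathbb EX^2\le(1+(t-h)e^{2\Delta})\,\mathbb EX$, and hence $\mathbb P(X>0)\ge e^{-\ell\psi(\tau')-o(\ell)}$.

By (6), a counted cell has forecast $U_v+(1+o(1))\Lambda_h(\tau')$. The first counted cell is strong with conditional probability $e^{-o(\ell)}$. Therefore
$$\mathbb P(a_{h+1}Z_v\ge D+a_h)\ge e^{-\ell\psi(\tau')-o(\ell)}.\tag{14}$$

**Step 3: each contender causes regret.** This step is a change of measure in the manner of Lai and Robbins (1985). Among subtrees of $v$ with $W_v\le ha_h$, call one *low* if $Z_v\le1$, and *high* if $a_{h+1}Z_v\ge D+a_h$.

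Since $\ell=o(h)$, Lemma B.1(c) gives $\mathbb P(W_v>ha_h)\le2e^{-h/2}$, which is negligible beside (14). So for large $h$, a subtree is low with probability at least $1/2$, and high with probability $q\ge e^{-\ell\psi(\tau')-o(\ell)}$.

Let $N_v$ be the number of evaluations in $v$. Each evaluation inside a low contender has gap at least $a_h$. So does each evaluation outside a high contender, and there is at most one high contender. Hence
$$2R_n\ge a_h\sum_{\text{contenders }v}\big(N_v\mathbf 1_{\rm low}+(n-N_v)\mathbf 1_{\rm high}\big).\tag{15}$$

Fix all coefficients outside the subtree of a contender $v$, and compare any low subtree with any high one. The two objectives agree outside $v$, and differ by at most $2ha_h$ inside it. Let
$$k=\big\lceil\min\{n/2,(2ha_h)^{-2}\}\big\rceil.$$
Whether $N_v\ge k$ is decided using at most $k-1$ observations from $v$. The Kullback–Leibler divergence between the two histories, stopped at that decision, is at most $(k-1)(2ha_h)^2/2\le1/2$. By Pinsker's inequality,
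$$\mathbb P_{\rm low}(N_v\ge k)+\mathbb P_{\rm high}(N_v<k)\ge1/2.$$
Average over the two subtrees. The term of $v$ in (15) then has conditional expectation at least $\frac14\min\{k,qn\}$. With (13) and $h=e^{o(\ell)}$, this proves (11).

**Step 4: the choice of level.**

- If $\beta=1/2$, choose $h$ with $\ell(b^2+\psi(\tau'))\sim\log n$. Then (11) has exponent $(b^2/2+\psi(-\tau))/(b^2+\psi(\tau'))$. Let $\tau'\downarrow\tau$ and maximize over $\tau$.
- If $\beta<1/2$, choose $h$ with $\ell\psi(\tau')\sim\log n$. Then $a_h=n^{-o(1)}$, and the exponent is $\psi(-\tau)/\psi(\tau')$. This tends to $1$ as $\tau'\downarrow\tau$ and then $\tau\downarrow0$.
- If $\beta>1/2$, choose $h$ with $a_h\asymp n^{-1/2}$. Then $\ell=o(\log n)$, and the exponent is $1/2$. $\square$

## D Proof of Theorem 4.2

### D.1 The Forecast along the Optimal Branch

The maximizer $x_*$ is almost surely unique, because each $g_u$ has a density and is independent of the two subtrees below it. In this subsection write $\xi_j=\xi_{x_*^j}$, $z_j=Z_{x_*^j}$ and $\rho_j=a_{j+1}/a_j$. Then
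$$z_{j-1}=\xi_j-\theta+\rho_jz_j.\tag{16}$$

**Lemma D.1.** *Let $B_h=60\,\ell_h^{1/3}(\log h)^{2/3}$. Almost surely, $\sup_{h\ge1}(z_h-B_h)<\infty$.*

The sequence $z$ resembles an area-tilted walk above a wall, as in Ferrari and Spohn (2005). We show that a high peak is unlikely, because lowering it would greatly increase the density.

**Proof.** *The density.* A fixed path of length $t$ is optimal exactly when it beats the sibling subtree at each level. These subtrees are independent. So, relative to Lebesgue measure times the law of $Z$ at level $t$, the vector $(\xi_1,\dots,\xi_t,z_t)$ has density
$$p(\xi,z_t)=\prod_{j=1}^t2\varphi(\xi_j)\,\Phi_j(z_{j-1}+\xi_j+\theta).$$
Here $\varphi$ is the standard normal density, the $z_{j-1}$ are given by (16), and $\Phi_j(y)=\mathbb P(\rho_jZ_v<y)$ for a fixed level-$j$ cell $v$. By Lemma B.1, $\Phi_j(y)\ge1-e^{-y}$ for $y>0$.

*An unlikely event.* For large $h$, put
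$$\chi=\sqrt{8\log h},\qquad T=\lceil(4\chi\ell_h)^{2/3}\rceil,\qquad H=2\chi\sqrt T.$$
Then $T=o(\ell_h)$, $T^2/(2\ell_h)\ge H$ and $B_{h-T}\ge4H$.

Fix $s$ and $t$ with $h-T\le s<h<t\le h+T$. Let $V_-$ and $V_+$ be the sums of $a_j^2$ over $(s,h]$ and $(h,t]$. Set $\pi_j=-a_j/V_-$ on $(s,h]$, $\pi_j=a_j/V_+$ on $(h,t]$, and $\pi_j=0$ elsewhere. Let $d=\chi\pi/\|\pi\|_2$, so that $\sum a_jd_j=0$. Consider the event
$$\sum_jd_j\xi_j\ge\chi^2\quad\text{and}\quad z_{j-1}+\xi_j\ge2H\ \text{ for all }s+1<j\le t.\tag{17}$$

Replace $\xi$ by $\xi-d$, keeping $z_t$ fixed. This lowers $z_j$ by $a_{j+1}^{-1}\sum_{i>j}a_id_i$, which is zero for $j\le s$ and is always at most $\chi\sqrt T$. The factors $\Phi_j$ with $j\le s$ do not change, and $\Phi_{s+1}$ does not decrease. On (17), the remaining factors $\Phi_j$ have new arguments at least $H$, so their product is at least $1-2Te^{-H}\ge1/2$. The Gaussian factors gain $\exp(\sum d_j\xi_j-\chi^2/2)$. Thus on (17),
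$$p(\xi-d,z_t)\ge\tfrac12e^{\chi^2/2}\,p(\xi,z_t).$$
Integrating shows that (17) has probability at most $2h^{-4}$. There are at most $h^2$ pairs $(s,t)$. By Borel–Cantelli, there is almost surely an $h_0$ such that (17) never occurs with $h\ge h_0$.

*A peak forces that event.* Fix $\varepsilon>0$. Since $a_{j+1}z_j\to0$, the sequence $z_j-B_j-\varepsilon/a_{j+1}$ attains its maximum $m$ at some level $h$. Suppose that $m\ge0$ and that $h$ is large. We show that (17) holds for some $s$ and $t$.

Put $y_j=m+B_j+\varepsilon/a_{j+1}-z_j$, so that $y_j\ge0$ and $y_h=0$. By (16),
$$\xi_j=\bar\xi_j-y_{j-1}+\rho_jy_j,\qquad\bar\xi_j=\theta-(B_j-B_{j-1})+(1-\rho_j)(m+B_j).$$
Eventually $B_j$ is increasing and concave, with increments tending to $0$. The sequence $(1-\rho_j)/a_j$ is also eventually increasing: from one level to the next, its numerator shrinks by a factor $1-O(1/j)$, while $1/a_j$ grows by a factor at least $1+1/\ell_{j+1}$. Since $\theta>1$, the sequence $(\bar\xi_j-1)/a_j$ is therefore nonnegative and nondecreasing beyond a level that does not depend on $m$ or $\varepsilon$.

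Move left from $h$ until $y>H$ or $T$ steps have been taken, and call that level $s$. Define $t$ in the same way on the right. For $s+1<j\le t$ we have $y_{j-1}\le H$, so
$$z_{j-1}+\xi_j\ge B_{j-1}-2H\ge2H.$$

Next, $\sum\pi_j(\bar\xi_j-1)\ge0$, since it is a later weighted average of a nondecreasing sequence minus an earlier one. Also $\sum\pi_j=\sum\pi_j(1-a_j/a_{h+1})$, and every term of the last sum is nonnegative. The terms involving $y$ telescope. Hence
$$\sum\pi_j\xi_j\ge\frac{a_{s+1}y_s+\sum_{s<j\le h}a_j|1-a_j/a_{h+1}|}{V_-}+\frac{a_{t+1}y_t+\sum_{h<j\le t}a_j|1-a_j/a_{h+1}|}{V_+}.$$
In each numerator, either $y>H$, or the sum has $T$ terms and equals $(1+o(1))a_hT^2/(2\ell_h)$. So each numerator is at least $(1-o(1))a_hH\ge\chi\sqrt{V_\pm}$. It follows that
$$\sum\pi_j\xi_j\ge\chi\big(V_-^{-1/2}+V_+^{-1/2}\big)\ge\chi\|\pi\|_2,$$
and (17) holds.

Enlarge $h_0$ if necessary. For every $\varepsilon$, the maximum $m$ is then either negative or attained before $h_0$. So $m\le\max(0,\max_{j<h_0}z_j)$. Let $\varepsilon\to0$. $\square$

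### D.2 The Upper Bounds

Take $w=\lceil\log n/\log\log n\rceil$ and $D_h=wa_h$. Let $N$ be the last level with
$$a_N\ge n^{-1/2}\quad\text{and}\quad\ell_N\le(w/\log\log n)^3.$$
Then $B_N=o(w)$.

Apply Lemma B.2(b) to the leaders. Almost surely, $M_h\le f^*+Ca_h\ell_h^{1/3}$ for all large $h$. Since $U_{x_*^h}=f^*-a_{h+1}z_h$, Lemma D.1 shows that $x_*^N$ is reachable for all large $n$.

Lemma B.3 with $\mu=\theta/a_h$ gives $\mathbb E\,\mathcal C_h(3wa_h)\le e^{Cw}$ whenever $\ell_h\le w^3$. The number of such levels is polynomial in $w$. Apply Markov's inequality, and Borel–Cantelli over the integers $w$. Almost surely, for large $n$, all these crowds are at most $e^{(C+1)w}=n^{o(1)}$.

Theorem 3.1 with $J=N$ now gives, almost surely,
$$R_n\le n^{1/2+o(1)}+na_N(\log n)^{O(1)}.$$
The level with $a_h\asymp n^{-1/2}$ has $\ell_h\asymp(\log n)^{(1-\beta)/\beta}$. If $\beta>1/4$, this exponent is less than $3$, so $a_N\asymp n^{-1/2}$. If $\beta<1/4$, the second constraint determines $N$, and $a_N=\exp(-(\log n)^{\gamma-o(1)})$. $\square$

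### D.3 The Lower Bound

Let $w=4\log n$ and $L=\lceil C_0w^3\rceil$. Call a cell $u$ *exceptional* if either of the following holds:

1. $\sup_vY(u,v)>w$.
2. Some path of $L$ steps below $u$ keeps $|Y(u,\cdot)|\le2w$ throughout.

The first event has probability at most $e^{-w}$. For the second, note that $\eta$ has density $\frac12e^{-\theta y}\varphi(y)$. So the expected number of such paths is at most $e^{2\theta w}$ times the probability that a standard Gaussian walk stays in $[-2w,2w]$ for $L$ steps. Splitting the walk into blocks of $\lceil16w^2\rceil$ steps bounds that probability by $e^{-cL/w^2}$. For large $C_0$, the second event also has probability at most $e^{-w}$.

Let $k$ be a large integer constant. Let $s$ be the first level with $\ell_s\ge kL$, and put $t=s+kL$. Call a level-$s$ cell exceptional also if $Z_u<-C\ell_s^{1/3}$. By Lemma B.2(b), this has probability at most $2e^{-w}$.

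Whether an algorithm ever evaluates a point of $u$ is independent of the subtree of $u$. At most $n$ cells of each level are visited. So, except with probability $4nte^{-w}\le n^{-2}$, no visited cell of levels $s,\dots,t$ is exceptional.

On this event, let $x$ be any evaluated point. In each of the $k$ blocks of $L$ levels between $s$ and $t$, the sum of $\eta$ along $x$ leaves $[-2w,2w]$. By condition 1 it leaves downwards, and afterwards recovers by at most $w$. Hence $Y(x^s,x^t)\le-kw$. It follows that $Y(x^s,x^j)\le w$ for all $j\ge s$, and $Y(x^s,x^j)\le w-kw$ for all $j\ge t$.

By (5), $f(x)-U_{x^s}\le wa_{s+1}-kwa_t$. Since $a_t\ge a_{s+1}/e$ and $\ell_s^{1/3}=O(k^{1/3}w)$, a large $k$ gives
$$f^*-f(x)\ge a_{s+1}\big(kw/e-w-C\ell_s^{1/3}\big)\ge wa_{s+1}.$$
As $s\asymp(\log n)^{3/(1-\beta)}$, Borel–Cantelli gives the lower bound of Theorem 4.2.

This argument and Lemma B.2 use only that $a_h$ decreases, $A_h=O(\ell_ha_h)$, $a_j\ge a_he^{-(j-h)/\ell_h}$, and $\ell_h$ is a multiple of a power of $h$ with exponent in $(0,1]$. These facts also hold for $a_h=h^{-p-1}$ with $\ell_h=h/(p+1)$. In that case $s\asymp(\log n)^3$ and $wa_{s+1}\asymp(\log n)^{-3p-2}$, as stated in Section 4.2. $\square$
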